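\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eff}{\mathscr{E}}
\newcommand{\saf}{\mathscr{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\permset}{\widetilde{\mathcal{S}}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\ttheta}{\tilde{\theta}}
\newcommand{\unk}{\mathbf{1}_U}
\newcommand{\spread}{\mathfrak{s}}
\newcommand{\doss}{\textsc{doss}}

\title{Safe Linear Bandits over Polytopes: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Gangrade, Chen and Saligrama on safe linear bandits states
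that the doubly-optimistic method \doss{} has efficacy regret
$O(\Gamma^{-1}d^2\log^2T)$ and safety violation $\widetilde O(d\sqrt T)$, where
$\Gamma$ is the gap of the instance. We give a short proof of these bounds, with
the same method and gap, for every instance with a nondegenerate optimum. Each
action meets or violates $d$ of the \emph{true} constraints, and the signs of the
multipliers of these constraints then decide its efficacy.

The published theorem also covers degenerate optima, and there it is false. We
give a fixed planar instance that satisfies its hypotheses, on which the efficacy
regret is almost surely at least of order $\sqrt{T/\log T}$ for infinitely many
$T$. Our proof supplies the term that is missing in the degenerate case. It also
shows that $\log^{3/2}T$ rounds of forced exploration restore the published rates
under the published hypotheses, up to an instance-dependent additive constant.
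\end{abstract}

\section{Introduction}

The \textbf{Safe Linear Bandit (SLB) problem} asks a learner to solve
$\max\ip{\theta,x}:Ax\le\alpha$ in $\mathbb R^d$ when $\theta$ and $U$ rows of $A$
are unknown. In round $t$ the learner plays $x_t$, and sees noisy values of
$\ip{\theta,x_t}$ and $Ax_t$. If $x^*$ is an optimum, the \emph{efficacy regret}
and the \emph{net safety violation} are
\[
\eff_T:=\sum_{t\le T}\ip{\theta,x^*-x_t}_+
\quad\text{and}\quad
\saf_T:=\sum_{t\le T}\max_i\,(\ip{a^i,x_t}-\alpha^i)_+ .
\]
\citet{gcs}, henceforth GCS, study the method \doss, which is optimistic about
both rewards and constraints. Their main result, Theorem~7.3,\footnote{We use the
numbering of the latest arXiv version of GCS.} assumes that any $d$ constraints
that are tight at $x^*$ are linearly independent, and that the safety noise is
generic. It states that with probability at least $1-\delta$,
\begin{equation}\label{eq:claim}
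\eff_T=O\Big(\frac{d^2\log^2T+d\log T\log(U/\delta)}{\Gamma}\Big),\qquad
\saf_T=\widetilde O\Big(\sqrt{d^2T(\log^2T+\log T\log(U/\delta))}\Big).
\end{equation}
The proof tracks which \emph{estimated} constraints are tight at $x_t$. It uses an
extreme-point lemma obtained from planar projections of ellipsoids, a dual
sensitivity analysis, the almost sure invertibility of estimated constraint
matrices, and a long explicit solution of the nonconvex optimistic program. We
know of no other proof. This paper asks:
\begin{center}
\fbox{Which property of optimistic play makes $\eff_T$ logarithmic, and when does it suffice?}
\end{center}

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A short proof.} Two short lemmas give \eqref{eq:claim} with explicit
constants and one further term, $\kappa\saf_T$, in the efficacy bound
(Theorem~\ref{thm:main}). The number $\kappa$ is zero whenever exactly $d$
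constraints are tight at the optimum, and in some degenerate cases too. The noise
need not be generic.
\item \textbf{The theorem is false in its printed generality.} GCS expressly allow
more than $d$ tight constraints. We give such an instance on which the efficacy
bound in \eqref{eq:claim} fails, even with constants that depend on the instance
(Theorem~\ref{thm:counter}). We therefore do not prove the printed statement in
full: the extra term cannot be deleted.
\item \textbf{A little forced exploration repairs it.} With this change to the
method, \eqref{eq:claim} holds for large $T$ on every instance that GCS allow
(Proposition~\ref{prop:repair}).
\end{itemize}

\paragraph{Technical novelty.} We classify each round by $d$ true constraints that
$x_t$ meets or violates. If these do not define an optimum, then $x_t$ is
$\Gamma$-ineffective or $\Gamma$-unsafe, which is rare. If they define a
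nondegenerate optimum, then $\theta$ is a nonnegative combination of them, and so
$\ip{\theta,x_t}\ge\ip{\theta,x^*}$. This one line replaces the solution of the
optimistic program, along with the genericity argument that supports it. Noisy
activation is no longer needed.

That such $d$ constraints exist was noticed by GCS themselves, in a side remark
(their Proposition~C.2) that their regret proof does not use. We prove it afresh,
keeping their idea of swapping estimated rows for true ones, and using the
triangle inequality in place of their extreme-point lemma. The gap $\Gamma$, and
the calculation in Lemma~\ref{lem:gap}, are also theirs. No result of GCS is
assumed.

\subsection{Related Work}

\paragraph{Soft Roundwise Enforcement.} Doubly-optimistic play appears in
\citet{agrawal}, \citet{efroni} and \citet{chen}. \citet{colts} obtain
$\widetilde O(\sqrt T)$ bounds on both metrics by a cheaper sampling method.
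\citet{revenue} obtain polylogarithmic regret with $\sqrt T$-type violation in a
finite-armed contextual problem with revenue constraints.

\paragraph{Linear Bandits with Known Constraints.} We use the confidence sets of
\citet{aps}. Bounding regret by squared confidence widths over a gap goes back to
\citet{dani}, and forced exploration is a standard device \citep[e.g.][]{forced}.
Our counterexample uses the pull of optimism towards poorly explored directions.
This effect is known for curved action sets \citep[e.g.][]{linucb}.

\section{Problem Setup}

Write $[1:m]=\{1,\dots,m\}$, $z_+=\max(z,0)$ and $\|x\|_V^2=x^\top Vx$. For a
matrix or vector $M$, $M(I)$ keeps the rows indexed by $I$.

\paragraph{Setting.} The matrix $A$ has rows $a^1,\dots,a^m$, and $\alpha$ is known.
The first $U\ge1$ rows are unknown, and $\unk\in\{0,1\}^m$ marks them. The other
constraints are known, and define a polytope $\X$. The safe set
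$\mathcal S=\{Ax\le\alpha\}$ is nonempty.

\paragraph{Play.} The learner chooses $x_t\in\X$ using the past. It then observes
$R_t=\ip{\theta,x_t}+w_t^0$ and $S_t^i=\ip{a^i,x_t}+w_t^i$ for $i\le U$.

\paragraph{Metrics.} Let $e(x):=\ip{\theta,x^*-x}$ and
$v(x):=\max_i(\ip{a^i,x}-\alpha^i)_+$. Then $\eff_T=\sum_{t\le T}e(x_t)_+$ and
$\saf_T=\sum_{t\le T}v(x_t)$.

\paragraph{Assumptions.} As in GCS, $\theta$, the $a^i$, and all $x\in\X$ have norm
at most $1$. Given the past and $x_t$, each $w_t^i$ is centred and $1$-subGaussian.

\section{The Doubly-Optimistic Method}

\subsection{Confidence Sets}

Let $V_t=\mathrm{Id}+\sum_{\tau\le t}x_\tau x_\tau^\top$,
$\hat\theta_t=V_{t-1}^{-1}\sum_{\tau<t}R_\tau x_\tau$,
$\hat a_t^i=V_{t-1}^{-1}\sum_{\tau<t}S^i_\tau x_\tau$, and\footnote{GCS print
$\frac12$ in place of $2$, which is the value that the bound quoted in
\S\ref{app:regression} gives for $\frac12$-subGaussian noise. The constant affects
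only the probability of consistency. Every other argument here, including
Theorem~\ref{thm:counter}, holds for either value.}
\[
\sqrt{\omega_t}:=1+\sqrt{2\log\big((U+1)\sqrt{\det V_{t-1}}/\delta\big)}.
\]
Set $\mathcal C_t^\theta=\{\ttheta:\|\ttheta-\hat\theta_t\|_{V_{t-1}}\le\sqrt{\omega_t}\}$.
Let $\mathcal C_t$ consist of the matrices $\tA$ whose rows satisfy
$\|\tilde a^i-\hat a_t^i\|_{V_{t-1}}\le\sqrt{\omega_t}$ for $i\le U$, and
$\tilde a^i=a^i$ for $i>U$. \emph{Consistency} is the event that
$\theta\in\mathcal C_t^\theta$ and $A\in\mathcal C_t$ for all $t$. The \emph{noise
scale} is $\rho_t:=2\sqrt{\omega_t}\|x_t\|_{V_{t-1}^{-1}}$. The next lemma is
standard (\S\ref{app:regression}).

\begin{lemma}\label{lem:standard}
Under any method, consistency has probability at least $1-\delta$. Further, with
$L_T=d\log(1+T/d)$,
\[
\sum_{t\le T}\rho_t^2\le Q_T:=16L_T\Big(1+L_T+2\log\frac{U+1}{\delta}\Big)
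=O\big(d^2\log^2T+d\log T\log(U/\delta)\big).
\]
\end{lemma}

\subsection{Action Selection}

A \emph{witness} for $x$ is a matrix $\tA\in\mathcal C_t$ with $\tA x\le\alpha$. The
points that have a witness form the compact \emph{permissible set}
$\permset_t\subset\X$. \doss{} plays
\begin{equation}\label{eq:action}
x_t\in\operatorname*{arg\,max}_{x\in\permset_t}f_t(x),\qquad
f_t(x):=\max_{\ttheta\in\mathcal C_t^\theta}\ip{\ttheta,x}
=\ip{\hat\theta_t,x}+\sqrt{\omega_t}\|x\|_{V_{t-1}^{-1}},
\end{equation}
and any point of $\X$ if $\permset_t$ is empty. GCS leave ties unspecified. We allow
any choice, with one exception: \emph{if the maximum in \eqref{eq:action} is
exactly zero, a maximiser of largest Euclidean norm is played}. Under consistency,
this case cannot arise if $\ip{\theta,x^*}>0$.

\section{Warm Up: The Noise Scale Bounds Both Costs}

By Cauchy--Schwarz, two vectors in the same confidence ellipsoid have inner
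products with $x_t$ that differ by at most $\rho_t$. Under consistency $x^*$ is
permissible, so
$\ip{\theta,x^*}\le f_t(x^*)\le f_t(x_t)\le\ip{\theta,x_t}+\rho_t$. Also, a witness
$\tA$ for $x_t$ gives $Ax_t\le\tA x_t+\rho_t\unk\le\alpha+\rho_t\unk$. Hence
\begin{equation}\label{eq:costs}
\max\big(e(x_t),v(x_t)\big)\le\rho_t,
\qquad\text{and so}\qquad
\max(\eff_T,\saf_T)\le\sum_{t\le T}\rho_t\le\sqrt{TQ_T}.
\end{equation}
This is already the safety bound in \eqref{eq:claim}.

\section{Failure of Logarithmic Efficacy at a Degenerate Optimum}

Under the hypotheses of GCS alone, the efficacy bound in \eqref{eq:costs} can be
improved only by logarithmic factors. The proof of our upper bound does not depend
on this section.

\begin{example}\label{ex}
Write $x=(p,q)\in\mathbb R^2$, and take the program
\[
\max\ 0.25\,p+0.24\,q:\quad
\underbrace{\tfrac14p+\tfrac34q\le\tfrac14}_{\textrm{unknown}},\qquad
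\underbrace{p\ge0,\ \ q\ge0,\ \ \tfrac12p+\tfrac12q\le\tfrac12}_{\textrm{known}}.
\]
The unique optimum is $x^*=(1,0)$. Three constraints are tight there, and any two
of them are independent. The gap, defined in \S\ref{sec:gaps}, is $\Gamma=17/132$.
\end{example}

With independent Gaussian noise, this instance meets the hypotheses of
GCS.\footnote{GCS word genericity in terms of subspaces of dimension less than $d$.
If this is read as requiring $U\ge d$, add the unknown constraint $\ip{0,x}\le1$.
This changes neither $\Gamma$ nor the proof.}

\begin{theorem}\label{thm:counter}
Run \doss{} on Example~\ref{ex}, with any $\delta\in(0,1)$, any $1$-subGaussian
noise, and any rule for ties. Almost surely,
\begin{enumerate}
\item[(a)] $\limsup_{T\to\infty}\eff_T/\sqrt{T/\log T}>0$;
\item[(b)] if consistency holds, then $\eff_T/\log^kT\to\infty$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

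Part (a) refutes \eqref{eq:claim} as a bound for all $T$ at once. For
$\delta<\frac12$, part (b) also refutes it as a bound for each large $T$ separately.

\medskip\noindent\emph{Proof Sketch.} The point $x^*$ is the best in all of $\X$, so
every other action costs efficacy. If the regret is small, the direction $q$ stays
poorly explored. Then the points $(1-\varepsilon,\varepsilon)$, for suitable
$\varepsilon\asymp\sqrt{\log t/t}$, are permissible, and their extra bonus exceeds
their loss of reward. So \doss{} stays $\Omega(t^{-1/2})$ away from $x^*$, and the
regret is not small after all. The full proof is in \S\ref{app:counter}.

\paragraph{Where the published proof breaks.} The proof of Lemma~7.2 of GCS keeps
$d$ constraints, drops the rest, and treats $x_t$ as a maximiser of the enlarged
program. That program is not concave, so this does not follow. In Example~\ref{ex},
keep the unknown constraint and $p+q\le1$. The reward on the line $p+q=1$ exceeds
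$\ip{\theta,x^*}$ only where $q<0$, which a dropped constraint forbids.

\section{The Structure of Optimistic Actions}

\subsection{Every Action Meets or Violates $d$ True Constraints}

\begin{lemma}\label{lem:key}
Under consistency, $J_t:=\{i:\ip{a^i,x_t}\ge\alpha^i\}$ has at least $d$ elements.
\end{lemma}
\begin{proof}
Take a witness for $x_t$, and replace each row $i\notin J_t$ by $a^i$. Since
$\mathcal C_t$ is defined row by row, the result $\tA$ is again a witness. Its rows
outside $J_t$ are slack at $x_t$.

Suppose $|J_t|<d$, and take $u\ne0$ with $\tA(J_t)u=0$. If $u$ is short enough, then
$\tA$ is a witness for both of $x_t\pm u$. As $f_t$ is convex and $x_t$ is a
maximiser, $f_t(x_t+u)=f_t(x_t)=f_t(x_t-u)$. By \eqref{eq:action}, the vectors
$x_t\pm u$ then give equality in the triangle inequality for
$\|\cdot\|_{V_{t-1}^{-1}}$, so they lie on one ray from the origin. On this ray $f_t$
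is linear and takes the same value at two points, so this value is $0$. But one of
$x_t\pm u$ is longer than $x_t$, contrary to the rule for ties.
\end{proof}

\subsection{Basic Index Sets and Their Gaps}\label{sec:gaps}

We recall the gap of GCS. A \emph{basic index set} (BIS) is a set $I\subset[1:m]$ of
size $d$. It is \emph{optimal} if all its constraints are tight at some optimum, and
\emph{suboptimal} otherwise.\footnote{GCS refer to a single optimum $x^*$. This is
the same when the optimum is unique. Otherwise, fixing one optimum gives $\Gamma=0$,
and the efficacy bound in \eqref{eq:claim} says nothing.}

\begin{definition}
For a BIS $I$ and $\zeta\ge0$, let
\[
P(\zeta;I):=\sup\{\ip{\theta,x}:Ax\le\alpha+\zeta\unk,\ \
A(I)x\ge\alpha(I)-\zeta\unk(I)\}.
\]
Let $\zeta_*$ be the least $\zeta\ge0$ for which this program is feasible, and let
$\gamma:=\ip{\theta,x^*}-P(\zeta_*;I)$. Let $\spread$ be the least number with
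$P(\zeta;I)\le P(\zeta_*;I)+\spread(\zeta-\zeta_*)$ for all $\zeta\ge\zeta_*$. The
\emph{gap of $I$} is
\[
\max(\zeta_*,\eta_*),\qquad\text{where }\
\eta_*:=\frac{\gamma+\spread\zeta_*}{1+\spread},
\]
or $\infty$ if the program is never feasible. The \emph{gap $\Gamma$ of the instance}
is the least gap of a suboptimal BIS.
\end{definition}

The feasible pairs $(\zeta,\ip{\theta,x})$ form a polyhedron. So $P(\cdot;I)$ is
nondecreasing, concave and piecewise linear on the closed half-line
$[\zeta_*,\infty)$, and $0\le\spread<\infty$. If $I$ is suboptimal and $\zeta_*=0$,
then $\gamma>0$. Hence $\Gamma>0$.

\begin{lemma}\label{lem:gap}
If $I$ is a suboptimal BIS, $x\in\X$, and $A(I)x\ge\alpha(I)$, then
$\max(e(x),v(x))\ge\Gamma$.
\end{lemma}
\begin{proof}
Let $z=\max(e(x),v(x))$. Then $x$ is feasible for $P(z;I)$. So $z\ge\zeta_*$, and
\[
z\ge e(x)\ge\ip{\theta,x^*}-P(z;I)\ge\gamma-\spread(z-\zeta_*),
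\]
which rearranges to $z\ge\eta_*$.
\end{proof}

\section{Bounding Efficacy Regret and Safety Violation}

We use only the first half of Assumption~7.1 of GCS.

\begin{assumption}\label{ass}
For every optimal BIS $I$, the matrix $A(I)$ is invertible.
\end{assumption}

Each optimal BIS then has unique multipliers $\mu^I$ with
$\theta=\sum_{i\in I}\mu^I_ia^i$. Define
\[
\kappa:=\max_{I\text{ optimal}}\ \sum_{i\in I,\ i\le U}(-\mu_i^I)_+ .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, \doss{} satisfies
for all $T$
\[
\eff_T\le\frac{Q_T}{\Gamma}+\kappa\,\saf_T
\qquad\text{and}\qquad
\saf_T\le\sqrt{TQ_T}.
\]
In particular, \eqref{eq:claim} holds whenever $\kappa=0$. This is so if exactly $d$
constraints are tight at each optimal vertex.
\end{theorem}
\begin{proof}
Assume consistency. The safety bound is in \eqref{eq:costs}. In round $t$, use
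Lemma~\ref{lem:key} to choose a BIS $I\subset J_t$.

If $I$ is suboptimal, then Lemma~\ref{lem:gap} and \eqref{eq:costs} give
$\rho_t\ge\Gamma$. Hence $e(x_t)\le\rho_t\le\rho_t^2/\Gamma$.

If $I$ is optimal, then $\ip{\theta,x^*}=\sum_{i\in I}\mu_i^I\alpha^i$. Hence
\begin{equation}\label{eq:sign}
e(x_t)=-\sum_{i\in I}\mu_i^I\big(\ip{a^i,x_t}-\alpha^i\big)\le\kappa\,v(x_t),
\end{equation}
because each bracket lies in $[0,v(x_t)]$, and is zero for a known constraint.

In both cases $e(x_t)_+\le\rho_t^2/\Gamma+\kappa v(x_t)$, and we sum over $t$.
Finally, an optimal BIS $I$ determines an optimal vertex. If no other constraint is
tight there, the optimality conditions for linear programs give $\mu^I\ge0$.
\end{proof}

Degenerate instances can also have $\kappa=0$. One is the instance in Appendix~F.2
of GCS, where the multipliers of the unknown constraint are $2$ and $2/7$. In
Example~\ref{ex}, on the other hand,
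$\theta=-\frac1{50}(\frac14,\frac34)+\frac{51}{100}(\frac12,\frac12)$ and
$\kappa=\frac1{50}$. There the bound $O(\sqrt T\log T)$ of Theorem~\ref{thm:main} has
the right power of $T$, by Theorem~\ref{thm:counter}.

\subsection{Restoring the Bounds at Degenerate Optima}

We may assume that $\X$ contains a basis $z_1,\dots,z_d$ of
$\mathbb R^d$.\footnote{If $\X$ has empty interior, the known constraints that are
tight on all of $\X$ are linearly dependent. They are tight at an optimal vertex, so
by Assumption~\ref{ass} they number more than $d$ and have rank $d$. Then $\X$ is a
single point, and both costs are zero.} Fix a set of \emph{forced} rounds that has
$\lfloor\log^{3/2}T\rfloor$ elements in $[1:T]$ for every $T$. In forced rounds, play
the $z_j$ in cyclic order. In all other rounds, play \doss{} using all the data so far.

\begin{proposition}\label{prop:repair}
Under Assumption~\ref{ass}, there is a $t_0$, depending only on the instance, the
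$z_j$ and $\delta$, such that with probability at least $1-\delta$ this method
satisfies for all $T$
\[
\eff_T\le Q_T/\Gamma+2\log^{3/2}T+2t_0
\qquad\text{and}\qquad
\saf_T\le\sqrt{TQ_T}+2\log^{3/2}T .
\]
\end{proposition}

The forced rounds shrink the confidence sets to points, which eventually lets us
avoid negative multipliers in \eqref{eq:sign}. The proof is in \S\ref{app:repair}.

\section{Discussion}

\doss{} has logarithmic efficacy regret because it errs on the unsafe side of $d$
constraints, and at a nondegenerate optimum such errors can only raise the reward.
At a degenerate optimum they can lower it. We have not determined which instances
with $\kappa>0$ still give the unmodified method logarithmic regret. We also note
that $t_0$ in Proposition~\ref{prop:repair} is not bounded in terms of $\Gamma$ by our
proof, and may be very large.

\appendix

\section{Background on Linear Regression}\label{app:regression}

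\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Theorem~2 of \citet{aps}, with regulariser $1$, says the following. If
$\|\theta\|\le1$ and the noise is conditionally $\sigma$-subGaussian, then with
probability at least $1-\delta'$, for all $t$,
\[
\|\hat\theta_t-\theta\|_{V_{t-1}}\le
1+\sigma\sqrt{2\log\big(\sqrt{\det V_{t-1}}/\delta'\big)}.
\]
Apply this to $\theta,a^1,\dots,a^U$, with $\sigma=1$ and $\delta'=\delta/(U+1)$.

Next, $u_t:=\|x_t\|^2_{V_{t-1}^{-1}}\le1$ and $\det V_t=(1+u_t)\det V_{t-1}$. So
$\sum_{t\le T}u_t\le2\sum_{t\le T}\log(1+u_t)=2\log\det V_T\le2L_T$, where the last
step is the AM--GM inequality with $\operatorname{tr}V_T\le d+T$. Finally,
$\rho_t^2=4\omega_tu_t$, and $\omega_t\le2+2L_T+4\log((U+1)/\delta)$ for $t\le T$.
\end{proof}

\section{Proof of the Lower Bound for Example~\ref{ex}}\label{app:counter}

Let $a=(\frac14,\frac34)$ be the unknown row. There are three suboptimal BISs. The one
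that meets at $(0,\frac13)$ has $\zeta_*=0$, $\gamma=0.17$ and $\spread=0.32$. The one
that meets at $(0,0)$ has $\zeta_*=\spread=0$ and $\gamma=\frac14$. The one that meets
at $(0,1)$ has $\zeta_*=\frac12$. So $\Gamma=17/132$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
For $x=(p,q)\in\X$,
\begin{equation}\label{eq:geometry}
e(x)=\frac{1-p-q}{4}+\frac{q}{100}\ge\frac{1-p}{100}\ge\frac q{100},
\qquad
e(x)+\big(\ip{a,x}-\tfrac14\big)=0.51\,q\ge\frac q2 .
\end{equation}
Write $x_t=(p_t,q_t)$, $n_t:=1+\sum_{\tau<t}q_\tau^2$ and $h_t:=\sqrt{\omega_t/t}$.

\paragraph{The noise.} Let $M_t=\sum_{\tau<t}\xi_\tau w^i_\tau$ and
$N_t=1+\sum_{\tau<t}\xi_\tau^2\le t$, where $\xi$ is $p$ or $q$. For each $\lambda$,
$\exp(\lambda M_t-\lambda^2(N_t-1)/2)$ is a nonnegative supermartingale that starts at
$1$. The maximal inequality with $\lambda=\pm2\sqrt{2^{-j}\log j}$ gives, for $j\ge2$,
\[
\mathbb P\big(\exists t:\ N_t\le2^j,\ |M_t|\ge2\sqrt{2^j\log j}\big)\le2j^{-2}.
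\]
By Borel--Cantelli, almost surely $M_t^2=O(N_t\log\log t)$ for every choice of $\xi$
and $i$. Fix such an outcome. The rest of the proof is deterministic.

\paragraph{Reduction.} If (a) or (b) fails, then there is a sequence of pairs
$(T_0,T)$, with $T_0\to\infty$ and $T_0\le T/2$, along which
\begin{equation}\label{eq:window}
\max_{T_0\le t\le T}\frac{\eff_t}{\sqrt{t/\log t}}\to0
\qquad\text{and}\qquad n_{T_0}=o(\log T).
\end{equation}
Indeed, if (a) fails, take $T_0=\lceil\log\log T\rceil$ and use $n_{T_0}\le T_0$. If (b)
fails, then consistency holds, and $\eff_T=O(\log^kT)$ along a sequence of horizons.
Take $T_0=\lceil\log^{3k}T\rceil$, so that $\eff_t=O(t^{1/3})$ on $[T_0,T]$. By
\eqref{eq:costs} and \eqref{eq:geometry}, $q_t\le4\rho_t$, and so
$n_{T_0}\le1+16Q_{T_0}=O((\log\log T)^2)$.

We now show that \eqref{eq:window} is impossible. Below, the pair $(T_0,T)$ is far
enough along the sequence, and all asymptotic terms are uniform over $t\in[T_0,T]$ and
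$x\in\X$.

\paragraph{The shape of the confidence sets.} By \eqref{eq:geometry},
\[
\sum_{\tau<t}(1-p_\tau^2)\le200\,\eff_t=o(t)
\qquad\text{and}\qquad
\sum_{\tau<t}p_\tau q_\tau\le100\,\eff_t=o(\sqrt t).
\]
So $D_t^{-1/2}V_{t-1}D_t^{-1/2}=\mathrm{Id}+o(1)$, where
$D_t=\operatorname{diag}(t,n_t)$. As $1\le n_t\le t$, it follows that
$\omega_t=\Theta(\log t)$. Also
$\hat\theta_t-\theta=V_{t-1}^{-1}(\sum_{\tau<t}w_\tau^0x_\tau-\theta)$, so the noise bound
gives $\|\hat\theta_t-\theta\|_{V_{t-1}}^2=O(\log\log t)=o(\omega_t)$. The same holds for
$\hat a_t-a$. Therefore, with
\[
g_t(p,q):=\sqrt{h_t^2p^2+(\omega_t/n_t)\,q^2},
\]
we have
\begin{equation}\label{eq:shape}
f_t(x)=\tfrac14-e(x)+(1+o(1))g_t(x),\qquad
\min_{\tA\in\mathcal C_t}\ip{\tilde a,x}=\ip{a,x}-(1+o(1))g_t(x).
\end{equation}

\paragraph{The direction $q$ is poorly explored.} By \eqref{eq:shape}, $x^*$ is
permissible and $f_t(x^*)\ge\frac14$. So both $e(x_t)$ and $\ip{a,x_t}-\frac14$ are at most
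$(1+o(1))g_t(x_t)$, and \eqref{eq:geometry} gives
\[
q_t/2\le(2+o(1))\big(h_t+q_t\sqrt{\omega_t/n_t}\big).
\]
Hence $q_t\le21h_t$ whenever $n_t\ge25\omega_t$.

Fix $t\in[T/2,T]$, and split the rounds $\tau\in[T_0,t)$ into two groups. Those with
$n_\tau<25\omega_\tau$ add at most $25\omega_t$ to $n_t$ in total. To see this, look at
the last of them, and use that $q_\tau\le1$ and that $\omega_\tau$ is nondecreasing. Each
other round adds $q_\tau^2\le21h_\tau q_\tau\le2100\sqrt{\omega_t}\,e(x_\tau)/\sqrt\tau$.
Summation by parts and \eqref{eq:window} give
\[
\sum_{\tau=T_0}^{t}\frac{e(x_\tau)}{\sqrt\tau}
\le\frac{\eff_t}{\sqrt t}+\sum_{\tau=T_0}^{t}\frac{\eff_\tau}{\tau^{3/2}}
=o\Big(1+\sum_{\tau=T_0}^t\frac1{\tau\sqrt{\log\tau}}\Big)=o(\sqrt{\log t}).
\]
Thus $n_t\le n_{T_0}+25\omega_t+o(\omega_t)\le36\omega_t$.

\paragraph{Optimism avoids $x^*$.} Keep $t\in[T/2,T]$, and let $y=(1-2h_t,2h_t)\in\X$.
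Then
\[
\ip{a,y}-\tfrac14=h_t,\qquad e(y)=0.02\,h_t,\qquad
g_t(y)^2\ge\big(1+\tfrac4{36}-o(1)\big)h_t^2 .
\]
Since $\sqrt{10/9}>1.05$, \eqref{eq:shape} shows that $y$ is permissible and
$f_t(y)\ge\frac14+1.03h_t$. As $f_t(x_t)\ge f_t(y)$ and $e(x_t)\ge0$, we get
$g_t(x_t)\ge1.02h_t$. But $n_t\ge1$ gives $g_t(x_t)^2\le h_t^2(1+tq_t^2)$. So
$q_t\ge0.2/\sqrt t$, and $e(x_t)\ge1/(500\sqrt t)$. Summing over $t\in[T/2,T]$ gives
$\eff_T\ge\sqrt T/1000$, which contradicts \eqref{eq:window}.
\end{proof}

\section{Proof of the Bounds under Forced Exploration}\label{app:repair}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Assume consistency. In unforced rounds, Lemma~\ref{lem:key} and the roundwise bound in
\eqref{eq:costs} hold as before. Any round costs at most $2$ in either metric. This
gives the safety bound.

The forced rounds make $\lambda_{\min}(V_{t-1})=\Omega(\log^{3/2}t)$, while
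$\omega_t=O(\log t)$. So the diameters of the confidence sets tend to zero at a
deterministic rate. By continuity of matrix inversion, there is a $t_0$ such that the
following holds for all $t>t_0$, $\ttheta\in\mathcal C_t^\theta$, $\tA\in\mathcal C_t$ and
optimal $I$: the matrix $\tA(I)$ is invertible, and $\tA(I)^{-\top}\ttheta$ is negative in
every coordinate in which $\mu^I$ is negative.

Take an unforced round $t>t_0$. Let $\tA$ be the witness built in Lemma~\ref{lem:key}, and
let $\ttheta$ attain $f_t(x_t)$. Then $x_t$ maximises $\ip{\ttheta,x}$ over
$\{\tA x\le\alpha\}\subset\permset_t$, and only rows in $J_t$ can be tight. By the
optimality conditions and Carath\'eodory's theorem, $\ttheta$ is a nonnegative
combination of at most $d$ rows of $\tA(J_t)$. As $|J_t|\ge d$, their indices lie in a BIS
$I\subset J_t$.

If $I$ is suboptimal, then $e(x_t)\le\rho_t^2/\Gamma$ as in Theorem~\ref{thm:main}. If $I$ is
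optimal, then $\mu^I\ge0$ by the choice of $t_0$, and the identity in \eqref{eq:sign} gives
$e(x_t)\le0$. Summing over $t$ completes the proof.
\end{proof}

\end{document}
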